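# Optimal Polynomial-Time Regret in Mixing MDPs with Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a polynomial-time learner compete with every stationary policy when an adversary replaces the transition kernel in each round? We show that uniform mixing makes this possible, and we determine the price of efficiency. With $S$ states, $A$ actions, mixing time $\tau$, and full information, our learner runs in time polynomial in $S,A,T$ and has regret

$$O_\tau\!\left(T^{\,1-2/(4+\tau\ln(SA))}\right).$$

The kernels may vary arbitrarily between rounds. Under the random $k$-XOR refutation hypothesis, the constant $2$ cannot be increased, for any fixed mixing time and even with two actions. As the target average regret $\epsilon$ tends to zero, polynomial-time learning takes $S^{(1/2+o(1))\tau\ln(1/\epsilon)}$ rounds, although a number nearly linear in $S$ suffices with unlimited computation. Allowing time $\exp(O(S^\beta\ln S))$ multiplies the exponent by $1-\beta$, which is optimal under the subexponential form of the hypothesis. These results answer the efficiency question of Abbasi-Yadkori, Bartlett, and Szepesvári (2013). The upper bounds are unconditional.

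## 1 Introduction

In an online Markov decision process (MDP), a learner faces changing losses and is compared with the best stationary policy in hindsight. With a fixed, uniformly mixing kernel, regret of order $\sqrt T$ is attainable in polynomial time (Even-Dar et al., 2004). Abbasi-Yadkori et al. (2013a) let the adversary choose the kernels too. They obtain regret $\widetilde O_\tau(\sqrt{SAT})$ by keeping a weight for every policy in an exponentially large cover, and they pose the design of an efficient algorithm with small regret as an open problem.

We give an efficient algorithm and a conditional lower bound with the same leading exponent. Mixing makes the current loss of a policy depend, up to error $\epsilon$, on its last $k\approx\tau\ln(1/\epsilon)$ decisions. That loss is approximately a polynomial of degree $k$ in the policy. We learn these polynomials over a semidefinite relaxation of the set of policy mixtures. A point of the relaxation need not correspond to any mixture. Nevertheless, the state–action frequencies that it predicts can be realized along the learner's single trajectory.

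**Contributions.** We prove that a relaxed policy can be executed in any mixing environment, with error exponentially small in the degree of the relaxation. Two regularizers then give a polynomial-time learner and a tradeoff between time and regret. A reduction from random XOR matches both. We also show that learners with slowly changing policies cannot attain our guarantee unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Relation to prior work and scope.** Earlier efficient methods pay for the amount by which the kernels vary (Yu and Mannor, 2009; Jin et al., 2023), so their bounds can be linear in $T$. Computational hardness is known from satisfiability and noisy parity (Even-Dar et al., 2004; Abbasi-Yadkori et al., 2013b; Liu et al., 2022). Those reductions use a number of stages that grows with the instance, and they do not determine what is possible at a bounded mixing time. One can also cut time into blocks and apply a tree-form regret minimizer (Zinkevich et al., 2007). This needs blocks of length about $\tau/\epsilon$ and costs $(SA)^{O(\tau/\epsilon)}$. Our exponent is logarithmic in $1/\epsilon$.

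Several ingredients come from elsewhere. Online learning over semidefinite relaxations appears in Hazan et al. (2012). Our first regularizer is the log-determinant of Christiano (2014), and its analysis extends that of Awasthi et al. (2015) to adaptive decision trees. Our second uses tensor powers in the manner of subexponential spectral algorithms (Raghavendra et al., 2017; Hastings, 2020). Matching state–action marginals with a Markov policy goes back to Derman and Strauch (1966). Daniely et al. (2013) derive tradeoffs between data and computation from refutation hardness.

Throughout, as in the original question, the adversary is oblivious and each kernel and loss is revealed after its round.

## 2 A parity construction

We first describe the environments that determine the exponent. A state is a pair $(i,v)$, where $i\in[n]$ is an index and $v\in\{\pm1\}$ is a lane. The actions are $\pm1$. Accumulating a parity in the state follows Abbasi-Yadkori et al. (2013b). The reset and hold moves on two lanes also appear in the off-policy lower bound of Jajoo (2026).

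### 2.1 One block per constraint

A *$k$-XOR instance* is a list of $M$ constraints $(i_1,\ldots,i_k;y)$, each with distinct indices in $[n]$ and a label $y\in\{\pm1\}$. Its *bias* is the maximum, over $x\in\{\pm1\}^n$, of the average of $y\,x_{i_1}\cdots x_{i_k}$ over the list.

Fix $\gamma\in(0,1)$ and an integer $h\ge1$. Each constraint becomes a block of $k+h+1$ rounds. In the table, $a$ is the action, $\xi$ is a fresh random sign with mean $\gamma$, and $i_{k+1}=1$.

| Rounds | Next state from $(i,v)$ | Loss |
|---|---|---|
| One reset round | $(i_1,+1)$ | $1/2$ |
| Reading round $j=1,\ldots,k$ | $(i_{j+1},\,va\xi)$ | $1/2$ |
| $h$ scoring rounds | $(1,\,v\xi)$ | $(1-yv)/2$ |

Any two rows of any one kernel are within total variation $\gamma$.

### 2.2 What a learner must predict

Let $y_j$ be the label of block $j$, and let $v_j$ be the lane in its first scoring round. Put

$$Z=\frac1M\sum_{j=1}^M y_jv_j,\qquad g=\sum_{i=0}^{h-1}\gamma^i,\qquad T=M(k+h+1).$$

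Actions have no effect during scoring. Hence, on a fixed instance, every learner has expected total loss

$$\frac T2-\frac{gM}{2}\,\mathbb E Z. \tag{2.1}$$

The stationary policy that plays $x_i$ at index $i$ attains $\mathbb EZ=\gamma^k\cdot\text{bias}$ when $x$ is an optimal assignment. A learner's lane $v_j$ is determined before it sees $y_j$. Average regret well below $\gamma^k$ therefore requires predicting the labels. For even $k$ the best known polynomial-time methods need about $n^{k/2}$ constraints to do so.

## 3 Setup and hardness hypothesis

The state and action sets have sizes $S,A\ge2$. The initial state $s^\circ$ and the horizon $T$ are known. An adversary fixes kernels $P_t(\cdot\mid s,a)$ and losses $\ell_t(s,a)\in[0,1]$ in advance. In round $t$, the learner sees $s_t$, chooses $a_t$, pays $\ell_t(s_t,a_t)$, and moves according to $P_t$. It is then shown $P_t$ and $\ell_t$.

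Let $\Pi$ be the set of all stationary randomized policies, and define

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t)-\min_{\pi\in\Pi}\mathbb E^\pi\sum_{t=1}^T\ell_t(s_t,a_t).$$

**Definition 3.1 (Uniform mixing).** The sequence is *$\gamma$-mixing* if

$$\mathrm{TV}\big(P_t(\cdot\mid s,a),P_t(\cdot\mid s',a')\big)\le\gamma
\qquad\text{for all }t,\ s\ne s',\ a,\ a'. \tag{3.1}$$

Equivalently, every deterministic policy contracts total variation between state distributions by $\gamma$ in each round. This is the assumption of Abbasi-Yadkori et al. (2013a). By convexity, randomized policies contract by the same factor.

All guarantees below refer to every $\gamma$-mixing sequence, with $\gamma\in(0,1)$ rational and known. Write

$$\tau=\frac1{\ln(1/\gamma)},\qquad h=\left\lceil\frac1{1-\gamma}\right\rceil,\qquad\text{so that}\quad \tau\le h\le\tau+2. \tag{3.2}$$

The inequalities follow from $x/(1+x)\le1-e^{-x}\le x$. Inputs are rational, and running times suppress a polynomial in their bit length. We treat draws from rational distributions as exact.

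**Definition 3.2 (Round exponent).** Fix $A$, $\gamma$, and $\beta\in[0,1)$. A learner is *$\beta$-efficient* if it runs in time $\mathrm{poly}(T)\exp(O(S^\beta\ln S))$. For $\epsilon\in(0,1)$, let $\kappa_\beta(\epsilon)$ be the infimum of those $c>0$ for which some $\beta$-efficient learner has $\mathrm{Reg}_T\le\epsilon T$ for all large $S$ and all $T\ge S^c$.

The case $\beta=0$ is polynomial time. With no time limit, the corresponding exponent is at most one, by the bound of Abbasi-Yadkori et al. (2013a).

A *random* XOR instance has independent uniform index tuples and labels. A *refuter* is a randomized algorithm with two properties for all large $n$. It accepts each instance of bias at least $1/2$ with probability at least $3/4$. It rejects a random instance with probability at least $3/4$.

**Hypothesis X($\beta$).** For every fixed $k\ge3$ and $0<c<\beta+(1-\beta)k/2$, no refuter for $\lceil n^c\rceil$ constraints runs in time $\exp(O(n^\beta\ln n))$.

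Hypothesis X(0) is the usual $n^{k/2}$ refutation barrier, a hypothesis of the type introduced by Feige (2002). It is implied by hardness of distinguishing planted $k$-XOR with noise rate $1/5$ from random instances at the same sizes. For each $\beta$, the stated threshold is that of the best known algorithms (Allen et al., 2015; Raghavendra et al., 2017). It is also the threshold for the sum-of-squares hierarchy (Kothari et al., 2017).

## 4 Main result

**Theorem 4.1 (Regret and computation).** Let $m\ge h/2$ be an integer.

(i) There is a learner with running time $\mathrm{poly}(T,(SA)^m)$ and

$$\mathrm{Reg}_T\le2\gamma^{2m-h}\,T+8\sqrt{h\,(SA)^m\,T}. \tag{4.1}$$

(ii) For every integer $b\ge2$, there is a learner with running time $\mathrm{poly}(T,(SA)^{mb})$ and

$$\mathrm{Reg}_T\le2\gamma^{2m-h}\,T+4A^{2m}\sqrt{h\,mb\ln(SA+1)\,(1+S/b)^m\,T}. \tag{4.2}$$

(iii) Fix $k\ge3$ and

$$\epsilon\le\frac{\gamma^k}{16(2+k/\tau)}. \tag{4.3}$$

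Suppose a learner has $\mathrm{Reg}_T\le\epsilon T$ for $S=2n$, some fixed $A\ge2$, and $T=M(k+h+1)$. If $M$ exceeds a constant, then a constant number of simulations of this learner gives a refuter for $k$-XOR with $M$ constraints. Both constants depend only on $k$ and $\gamma$.

The polynomials in (i) and (ii) have absolute degree. No part of the theorem assumes a hardness hypothesis.

**Corollary 4.2 (Matching round exponents).** Put $L=\ln(1/\epsilon)$. For every $A\ge2$, $\gamma$, and $\beta\in[0,1)$,

$$\kappa_\beta(\epsilon)\le\beta+(1-\beta)\left[\frac\tau2(L+3)+2\right].$$

Under X($\beta$), for all sufficiently small $\epsilon$,

$$\kappa_\beta(\epsilon)\ge\beta+(1-\beta)\left[\frac\tau2\big(L-\ln(16L+32)\big)-\frac12\right].$$

Thus, under X($\beta$), we have $\kappa_\beta(\epsilon)\sim(1-\beta)\frac\tau2\ln\frac1\epsilon$ as $\epsilon\to0$.

**Corollary 4.3 (Optimal polynomial-time regret).** There is a learner with running time $\mathrm{poly}(S,A,T)$ and

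$$\mathrm{Reg}_T\le\left(2e^{1+4/\tau}+8\sqrt{\tau+2}\right)T^{\,1-2/(4+\tau\ln(SA))}.$$

Under X(0), for any fixed $\gamma$ and any constants $\alpha,C>0$, no polynomial-time learner guarantees either of

$$\mathrm{Reg}_T\le C\,T^{\,1-(2+\alpha)/(4+\tau\ln(SA))},\qquad\quad
\mathrm{Reg}_T\le(SA)^C\,T^{1-\alpha}.$$

This holds even for $A=2$.

Section 5 defines the learner. Appendix A proves its guarantees, and Appendix B proves part (iii) and the corollaries.

### 4.1 Proof outline

**Execution.** A relaxed policy assigns consistent probabilities to all experiments that query a policy at most $4m$ times. The coupling proof of mixing is such an experiment, so its conclusion holds for relaxed policies. Their predicted state–action laws therefore almost satisfy the flow equations of the MDP. A Markov policy can follow these laws, and contraction keeps the accumulated error small.

**Learning.** A loss of degree $2m$ is a bilinear form in monomials of degree $m$. A spectral regularizer on the resulting moment matrix has range $(SA)^m$. This halving of the degree matches the XOR threshold.

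**Hardness.** On a biased instance, small regret forces $\mathbb EZ$ in (2.1) to be positive. With random labels, $Z$ is an average of independent fair signs.

## 5 The learner and its regret

### 5.1 Pseudo-policies

Let $\mathcal Z$ be the set of state–action pairs. For $z=(s,a)$, write $\pi_z=\pi(a\mid s)$. For a word $u=(z_1,\ldots,z_j)$, write $\pi_u=\prod_i\pi_{z_i}$.

Let $\mathcal F_d$ be the span of the monomials $\pi_u$ with $|u|\le d$, *regarded as functions on $\Pi$*. Two expressions that agree on every policy are the same element of $\mathcal F_d$. Since $\sum_a\pi(a\mid s)=1$, words of length exactly $d$ already span this space.

**Definition 5.1.** A *pseudo-policy* is a linear functional $q$ on $\mathcal F_d$, for some $d\ge4m$, with $q(1)=1$ and $q(\pi_u)\ge0$ whenever $|u|\le4m$.

Evaluation at a policy is a pseudo-policy. We apply $q$ entrywise to vectors and matrices of polynomials.

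A *query* submits a state $s$ and receives a fresh action drawn from $\pi(\cdot\mid s)$. Consider a finite randomized experiment that makes at most $d$ adaptive queries and outputs a number in $[0,1]$. Its mean output, as a function of $\pi$, is called a *$d$-test*. We measure differences of pseudo-policies with the seminorm

$$\|\Delta\|=\sup\{|\Delta(f)|:\ f\text{ is a }2m\text{-test}\}. \tag{5.1}$$

### 5.2 The algorithm

Put $r=2m-h\ge0$. Let $\nu_{t,j}(\pi)$ be the law of the state in round $t$ when $\pi$ is started from $s^\circ$ in round $\max\{1,t-j\}$. Define the polynomials

$$\nu_t=\frac1h\sum_{j=r}^{r+h-1}\nu_{t,j},\qquad
\mu_t(s,a)=\nu_t(s)\,\pi(a\mid s),\qquad
f_t=\sum_{s,a}\mu_t(s,a)\,\ell_t(s,a). \tag{5.2}$$

Sampling from $\mu_t$ takes at most $r+h=2m$ queries, so $f_t$ is a $2m$-test. The coefficients of $\mu_t$ involve only kernels revealed before round $t$.

Fix a compact convex set $\mathcal Q$ of pseudo-policies that contains every evaluation, a regularizer $R$ on $\mathcal Q$, and a step size $\eta$. In round $t$, the learner proceeds as follows.

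1. Compute deterministically an approximate minimizer $q_t\in\mathcal Q$ of
$$\Phi_t(q)=R(q)+\eta\sum_{i<t}q(f_i).$$
2. Compute $\widehat\mu_t=q_t(\mu_t)$ and its state marginal $\widehat\nu_t=q_t(\nu_t)$.
3. Draw $a_t$ from $\sigma_t(\cdot\mid s_t)$, where $\sigma_t(a\mid s)=\widehat\mu_t(s,a)/\widehat\nu_t(s)$. Use the uniform distribution if the denominator is zero.

Call $R$ a *$(K,D)$-regularizer* if it is continuous, $\max R-\min R\le D$, and

$$\frac{d^2}{d\theta^2}R\big(q+\theta(q'-q)\big)\ge\frac{\|q'-q\|^2}{K}
\qquad(q,q'\in\mathcal Q,\ 0<\theta<1). \tag{5.3}$$

**Theorem 5.2 (Executing a relaxation).** Let $R$ be a $(K,D)$-regularizer. Choose $\eta$ between $\frac12\sqrt{D/(hKT)}$ and $\sqrt{D/(hKT)}$, and solve step 1 to additive accuracy $K\eta^2/32$. Then

$$\mathrm{Reg}_T\le2\gamma^rT+4\sqrt{hKDT}.$$

### 5.3 Two regularizers

**Proposition 5.3 (Log-determinant).** For a pseudo-policy on $\mathcal F_{4m}$, let $\Gamma_q=(q(\pi_u\pi_w))_{u,w\in\mathcal Z^m}$. On $\mathcal Q=\{q:\Gamma_q\succeq0\}$, the function

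$$R(q)=-\ln\det(I+A^m\Gamma_q)$$

is a regularizer with $K=4$ and $D=(SA)^m$.

For the second regularizer, regard $\pi$ as a vector in $\mathbb R^{SA}$. Put $\omega=S-\|\pi\|_2^2\ge0$ and

$$B=\frac1S\begin{pmatrix}\pi\pi^\top&0\\0&\omega\end{pmatrix}.$$

For every policy, this matrix is positive semidefinite with trace one.

**Proposition 5.4 (Matrix entropy).** Let $b\ge2$. For a pseudo-policy on $\mathcal F_{2mb}$, let $\rho_q=q(B^{\otimes mb})$. On $\mathcal Q=\{q:\rho_q\succeq0\}$, the function

$$R(q)=\operatorname{tr}(\rho_q\ln\rho_q)$$

is a regularizer with $K=A^{4m}(1+S/b)^m$ and $D=mb\ln(SA+1)$.

Both sets are closed and convex and contain every evaluation. Appendix A.5 shows that they are bounded and that step 1 has the claimed cost.

## 6 Why slowly changing policies are insufficient

A common strategy for online MDPs is to change the policy so slowly that the state distribution can follow it. Consider a learner that announces a table $\sigma_t\in\Pi$ in each round and draws its action from that table. Define its *movement* as

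$$\mathbb E\sum_{t<T}\max_s\mathrm{TV}\big(\sigma_t(\cdot\mid s),\sigma_{t+1}(\cdot\mid s)\big).$$

The algorithm of Abbasi-Yadkori et al. (2013a) switches policies rarely and has sublinear movement. This property is itself a computational obstacle.

**Proposition 6.1.** Fix $\gamma$, $c>0$, and $\epsilon\le\gamma^3/100$. Suppose a polynomial-time learner with $A=2$ has regret and movement at most $\epsilon T$ for all large $S$ and all $T\ge S^c$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.

The proof is in Appendix C. Our learner moves slowly in the space of pseudo-policies. Its table $\sigma_t$ also depends on the most recent kernels, so the table can change substantially in every round.

## 7 Discussion

Uniform mixing permits efficient learning under arbitrary changes of the dynamics. Under the XOR hypothesis, the mixing time necessarily enters the exponent of the number of rounds, and our bounds identify its leading coefficient in both polynomial and subexponential time. The two bounds on that exponent differ by an additive $O_\tau(\ln\ln(1/\epsilon))$.

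The execution step uses the revealed kernels and the obliviousness of the adversary. Our results do not cover bandit feedback or adversaries that react to the realized trajectory.

## A Complete proof of the upper bounds

### A.1 Mixing for pseudo-policies

**Lemma A.1 (Tests).** Each monomial $\pi_u$ is a $|u|$-test. If $f$ is a $d$-test and $f'$ is a $d'$-test, then $1-f$ is a $d$-test and $ff'$ is a $(d+d')$-test. A nonnegative combination of $d$-tests with total weight at most one is a $d$-test. Every pseudo-policy maps $4m$-tests into $[0,1]$.

*Proof.* For $\pi_u$, query the states of $u$ and output one if all answers match. The closure properties follow by complementing the output, running two experiments independently, and choosing an experiment at random.

Summing over transcripts writes a $4m$-test $f$ as a nonnegative combination of monomials of length at most $4m$. Hence $q(f)\ge0$. The same argument for $1-f$ gives $q(f)\le1$. ∎

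In particular, a pseudo-policy maps the outcome law of any experiment with at most $4m$ queries to a probability vector. Thus $\widehat\mu_t$ is a distribution and the algorithm is well defined.

**Lemma A.2 (Coupling).** For every pseudo-policy $q$ and every $t$,

$$\mathrm{TV}\big(q(\nu_{t,r+h}),\,q(\nu_{t,r})\big)\le\gamma^r.$$

*Proof.* If $t-r\le1$, the two polynomial vectors coincide. Otherwise, run the chain defining $\nu_{t,r+h}$ until round $t-r$, using at most $h$ queries. Start the second chain from $s^\circ$ in that round. For the remaining $r$ transitions, flip $r$ independent coins in advance, each with heads probability $1-\gamma$.

When the two states agree, make one query and move the chains together. When they differ, query both states. By (3.1), the two resulting next-state laws can be written as

$$(1-\gamma)\chi+\gamma\psi\qquad\text{and}\qquad(1-\gamma)\chi+\gamma\psi'$$

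for distributions $\chi,\psi,\psi'$ that depend only on the round and the two state–action pairs. On heads, move both chains to one draw from $\chi$. On tails, use $\psi$ and $\psi'$.

For every policy $\pi$, each chain has its correct law, and the endpoints agree if any coin shows heads. Let $\zeta,\zeta'$ be the two endpoint laws when all coins are set to tails. Then

$$\nu_{t,r+h}-\nu_{t,r}=\gamma^r(\zeta-\zeta')\qquad\text{on all of }\Pi.$$

The experiment makes at most $h+2r\le4m$ queries. The display is therefore an identity in $\mathcal F_{4m}$, and we may apply $q$ to it. By Lemma A.1, $q(\zeta)$ and $q(\zeta')$ are probability vectors, so their total variation distance is at most one. ∎

### A.2 Tracking and regret

**Lemma A.3 (Tracking).** Suppose $\|q_{t+1}-q_t\|\le\delta$ for all $t<T$. Then the learner satisfies

$$\mathbb E\,\ell_t(s_t,a_t)\le q_t(f_t)+\gamma^r+h\delta.$$

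*Proof.* The tables $\sigma_t$ are deterministic functions of the adversary's sequence. Hence the law $p_t$ of the learner's state obeys $p_{t+1}=p_tP_t^{\sigma_t}$, where $P_t^{\sigma_t}$ is the state kernel induced by $\sigma_t$. Put $e_t=\mathrm{TV}(p_t,\widehat\nu_t)$, and note that $e_1=0$.

For a state–action vector $\mu$, write $\mu P_t=\sum_{s,a}\mu(s,a)P_t(\cdot\mid s,a)$. The definition of $\sigma_t$ and linearity give

$$\widehat\nu_tP_t^{\sigma_t}=\widehat\mu_tP_t=q_t(\mu_tP_t).$$

One step of $\pi$ takes $\nu_{t,j}$ to $\nu_{t+1,j+1}$. The average in (5.2) therefore telescopes:

$$\mu_tP_t-\nu_{t+1}=\frac1h\big(\nu_{t+1,r+h}-\nu_{t+1,r}\big).$$

By Lemma A.2, $q_t(\mu_tP_t)$ is within total variation $\gamma^r/h$ of $q_t(\nu_{t+1})$. The mass that $\nu_{t+1}$ gives to any set is a $2m$-test, so $q_t(\nu_{t+1})$ is within $\delta$ of $\widehat\nu_{t+1}$. Contraction and the triangle inequality yield

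$$e_{t+1}\le\gamma e_t+\gamma^r/h+\delta.$$

Since $1/(1-\gamma)\le h$, we obtain $e_t\le\gamma^r+h\delta$. Playing $\sigma_t$ from the law $\widehat\nu_t$ has expected loss exactly $q_t(f_t)$. Replacing $\widehat\nu_t$ by $p_t$ changes this by at most $e_t$. ∎

*Proof of Theorem 5.2.* We begin with the standard analysis of follow-the-regularized-leader. Let $q_t^*$ be an exact minimizer of $\Phi_t$. Strong convexity (5.3) gives

$$\Phi_t(q)\ge\Phi_t(q_t^*)+\frac{\|q-q_t^*\|^2}{2K}\qquad(q\in\mathcal Q). \tag{A.1}$$

Apply (A.1) at time $t$ with $q=q_{t+1}^*$, apply it at time $t+1$ with $q=q_t^*$, and add. Since $f_t$ is a $2m$-test,

$$\frac{\|q_t^*-q_{t+1}^*\|^2}{K}\le\eta\,(q_t^*-q_{t+1}^*)(f_t)\le\eta\,\|q_t^*-q_{t+1}^*\|.$$

Thus $\|q_t^*-q_{t+1}^*\|\le K\eta$. The accuracy in step 1 and (A.1) give $\|q_t-q_t^*\|\le K\eta/4$. It follows that

$$\|q_t-q_{t+1}^*\|\le\tfrac54K\eta,\qquad\|q_t-q_{t+1}\|\le\tfrac32K\eta. \tag{A.2}$$

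Next, $\min\Phi_{t+1}\ge\min\Phi_t+\eta\,q_{t+1}^*(f_t)$. Sum over $t$, and bound $\min\Phi_{T+1}$ by its value at the evaluation at any $\pi\in\Pi$. Together with (A.2), this gives

$$\sum_{t=1}^Tq_t(f_t)\le\sum_{t=1}^Tf_t(\pi)+\frac D\eta+\frac54K\eta T.$$

For $j\ge r$, contraction puts $\nu_{t,j}(\pi)$ within $\gamma^r$ of the true state law under $\pi$. Hence $f_t(\pi)\le\mathbb E^\pi\ell_t(s_t,a_t)+\gamma^r$. Combining these bounds with Lemma A.3 for $\delta=\frac32K\eta$,

$$\mathrm{Reg}_T\le2\gamma^rT+\frac D\eta+\frac{11}4hK\eta T.$$

Write $\eta=x\sqrt{D/(hKT)}$. The last two terms sum to $(1/x+11x/4)\sqrt{hKDT}$, and $1/x+11x/4\le4$ on $[1/2,1]$. ∎

### A.3 The log-determinant regularizer

Fixing its internal randomness writes a $2m$-query experiment as a mixture of deterministic decision trees. We may pad each tree to exactly $2m$ queries. In (5.1), it therefore suffices to consider tests computed by such trees.

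*Proof of Proposition 5.3.* Since $\pi_u(1-\pi_u)$ is a $2m$-test for $u\in\mathcal Z^m$,

$$\operatorname{tr}\Gamma_q=\sum_{u\in\mathcal Z^m}q(\pi_u^2)\le q\Big(\sum_{u\in\mathcal Z^m}\pi_u\Big)=S^m.$$

Thus $0\le\ln\det(I+A^m\Gamma_q)\le A^m\operatorname{tr}\Gamma_q\le(SA)^m$, which proves the range bound.

Let $q\in\mathcal Q$, let $\Delta$ be a direction, and put $X=A^{-m}I+\Gamma_q\succ0$. The second derivative of $R$ at $q$ in direction $\Delta$ is

$$R''=\|X^{-1/2}\Gamma_\Delta X^{-1/2}\|_F^2.$$

Fix a decision tree with mean output $f$. For $u,w\in\mathcal Z^m$, let $G_{uw}$ be its output on the transcript $uw$, or zero if $uw$ is not a transcript of the tree. Then $f=\sum_{u,w}G_{uw}\pi_u\pi_w$, and Cauchy–Schwarz gives

$$\Delta(f)^2=\langle G,\Gamma_\Delta\rangle^2\le R''\cdot\|X^{1/2}GX^{1/2}\|_F^2. \tag{A.3}$$

Let $U$ be the set of transcripts of the first $m$ queries. Then $|U|=A^m$ and $\sum_{u\in U}\pi_u=1$ on $\Pi$. Rows of $G$ outside $U$ vanish. For $u\in U$, the row $G_u$ has at most $A^m$ nonzero entries, all in $[0,1]$. Moreover, $f_u=\sum_wG_{uw}\pi_w$ is the $m$-test computed by the subtree below $u$. Hence, for $u,u'\in U$,

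$$(GXG^\top)_{uu'}=A^{-m}\langle G_u,G_{u'}\rangle+q(f_uf_{u'})\le2.$$

The entries of $X$ are nonnegative, and

$$\sum_{u,u'\in U}X_{uu'}=A^{-m}|U|+q\Big(\big(\textstyle\sum_{u\in U}\pi_u\big)^2\Big)=2.$$

Consequently,

$$\|X^{1/2}GX^{1/2}\|_F^2=\sum_{u,u'\in U}X_{uu'}(GXG^\top)_{uu'}\le4.$$

Substitution in (A.3) proves (5.3) with $K=4$. ∎

### A.4 The entropy regularizer

**Lemma A.4 (Observables with small second moment).** For each $u\in\mathcal Z^{2m}$, there is a symmetric matrix $O_u$ such that every pseudo-policy $q$ on $\mathcal F_{2mb}$ satisfies

$$\operatorname{tr}(\rho_qO_u)=q(\pi_u),\qquad\operatorname{tr}(\rho_qO_u^2)\le(1+S/b)^m.$$

*Proof.* For $z,z'\in\mathcal Z$, put $J=\frac12(\mathbf e_z\mathbf e_{z'}^\top+\mathbf e_{z'}\mathbf e_z^\top)$, where $\mathbf e_z$ is a coordinate vector in $\mathbb R^{SA+1}$. Let $J^{(j)}$ act as $J$ on the $j$th of $b$ tensor factors and as the identity on the others. Define

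$$O_{z,z'}=\frac Sb\sum_{j=1}^bJ^{(j)}.$$

We have $\operatorname{tr}B=1$ and $S\operatorname{tr}(BJ)=\pi_z\pi_{z'}$. Therefore

$$\operatorname{tr}(B^{\otimes b}O_{z,z'})=\pi_z\pi_{z'},\qquad
\operatorname{tr}(B^{\otimes b}O_{z,z'}^2)=\frac Sb\cdot S\operatorname{tr}(BJ^2)+\frac{b-1}b(\pi_z\pi_{z'})^2.$$

The polynomial $S\operatorname{tr}(BJ^2)$ equals $(\pi_z^2+\pi_{z'}^2)/4$ if $z\ne z'$, and $\pi_z^2$ otherwise. By Lemma A.1, the second trace is $1+S/b$ times a $4$-test.

For $u=(z_1,\ldots,z_{2m})$, set $O_u=\bigotimes_{i=1}^mO_{z_{2i-1},z_{2i}}$. Traces multiply across tensor factors. Thus $\operatorname{tr}(B^{\otimes mb}O_u)=\pi_u$, and $\operatorname{tr}(B^{\otimes mb}O_u^2)$ is $(1+S/b)^m$ times a $4m$-test. Apply $q$ to both expressions. ∎

*Proof of Proposition 5.4.* For $q\in\mathcal Q$, the matrix $\rho_q$ is positive semidefinite, has trace $q(1)=1$, and has dimension $(SA+1)^{mb}$. Its entropy lies in $[0,mb\ln(SA+1)]$.

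Fix $q,q'\in\mathcal Q$, and put $\Delta=q'-q$ and $Y=\rho_{q'}-\rho_q$. For $0<\theta<1$, the matrices $\rho=\rho_q+\theta Y$ have a common range, which contains the range of $Y$. Work in an eigenbasis of $\rho$, and let $i,j$ index its positive eigenvalues. The standard formula for the Hessian of a trace function, applied on this range, gives

$$R''=\sum_{i,j}Y_{ij}^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}\ \ge\ \sum_{i,j}\frac{2Y_{ij}^2}{\lambda_i+\lambda_j}.$$

The quotient is read as $1/\lambda_i$ when $\lambda_i=\lambda_j$. The inequality holds because the logarithmic mean is at most the arithmetic mean. By Cauchy–Schwarz and Lemma A.4,

$$\Delta(\pi_u)^2=\operatorname{tr}(YO_u)^2\le R''\sum_{i,j}\frac{\lambda_i+\lambda_j}2(O_u)_{ij}^2\le R''\operatorname{tr}(\rho O_u^2)\le R''(1+S/b)^m.$$

A decision tree of depth $2m$ has $A^{2m}$ leaves, so $\|\Delta\|\le A^{2m}\max_{u\in\mathcal Z^{2m}}|\Delta(\pi_u)|$. This proves (5.3) with the stated $K$. ∎

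### A.5 Running time

Let $d=4m$ for Proposition 5.3 and $d=2mb$ for Proposition 5.4. Put $N=(SA)^d$.

**Coordinates.** Eliminate one action probability at each state. The set $\Pi$ has nonempty interior in the remaining variables, so their monomials of degree at most $d$ form a basis of $\mathcal F_d$. There are at most $N$ of them. Represent $q$ by its values on the nonconstant basis elements. Enumerating paths expands $\mu_t$ and $f_t$ in this basis in time $\mathrm{poly}(N)$.

**An outer ball.** For the first set, all coordinates lie in $[0,1]$ by Lemma A.1. For the second, $q(\pi_u)/S^{mb}$ is an entry of $\rho_q$ whenever $|u|=d$, so its absolute value is at most one. A shorter monomial is a sum of at most $A^d$ monomials of length $d$. All coordinates are therefore at most $N$ in absolute value.

**An inner ball.** The condition $\Gamma_q\succeq0$ says that the form $f\mapsto q(f^2)$ is nonnegative on $\mathcal F_m$. The matrix $B^{\otimes mb}$ is block diagonal, with blocks

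$$S^{-mb}\,\omega^j\,\pi^{\otimes(mb-j)}\big(\pi^{\otimes(mb-j)}\big)^\top,\qquad0\le j\le mb.$$

Thus $\rho_q\succeq0$ says that each form $f\mapsto q(\omega^jf^2)$ is nonnegative on $\mathcal F_{mb-j}$.

In the monomial bases, these conditions and those of Definition 5.1 are linear matrix inequalities of total bit length $\mathrm{poly}(N)$. Expectation under the uniform measure on $\Pi$ satisfies all of them strictly. Its coordinates are products of Dirichlet moments, which are rational with $\mathrm{poly}(N)$ bits. A positive definite rational matrix of bit length $\mathrm{poly}(N)$ has least eigenvalue at least $2^{-\mathrm{poly}(N)}$. Hence $\mathcal Q$ contains a known ball of radius $2^{-\mathrm{poly}(N)}$.

**Optimization.** Membership of a rational point in $\mathcal Q$ is decidable in polynomial time. Take $\eta$ to be a power of two. The function $\Phi_t$ is convex and bounded on $\mathcal Q$, and it can be evaluated in time polynomial in $N$, $T$, and the required number of bits.

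We use the following fact (Grötschel et al., 1988, Section 4.3). Given a weak membership oracle for a convex body with known inner and outer balls, the ellipsoid method optimizes a linear function over it to any accuracy. The time is polynomial in the dimension and in the bit lengths of the input and the accuracy.

Apply this to the epigraph of $\Phi_t$, truncated from above. Moving the returned point slightly toward the center of the inner ball makes it exactly feasible. Step 1 therefore takes time $\mathrm{poly}(N,T)$.

*Proof of Theorem 4.1(i) and (ii).* Substitute Propositions 5.3 and 5.4 into Theorem 5.2, with $r=2m-h$. The running times were just established. ∎

## B Proofs for the lower bound and the matching rates

*Proof of Theorem 4.1(iii).* Use the construction of Section 2 with $h$ from (3.2). If $A>2$, let the extra actions duplicate $+1$. Since $\gamma^i\ge1-i(1-\gamma)$ and $(h-1)(1-\gamma)<1$, we have $g\ge h/2$.

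Put $\delta=\gamma^k/4$. Simulate the learner $\lceil4/\delta\rceil$ times on the given instance, with fresh randomness each time. Accept if some run has $Z\ge\delta/2$.

Suppose the bias is at least $1/2$. Compare the learner with the policy given by an optimal assignment. By (2.1), the inequality $h\ge\max\{1,\tau\}$, and (4.3),

$$\mathbb EZ\ge\frac{\gamma^k}2-\frac{2\epsilon T}{gM}
\ge\frac{\gamma^k}2-\frac{4\epsilon(k+h+1)}h
\ge\frac{\gamma^k}2-4\epsilon\Big(2+\frac k\tau\Big)\ge\delta.$$

Because $Z\le1$, each run has $Z\ge\delta/2$ with probability at least $\delta/2$. The algorithm accepts with probability at least $1-e^{-2}>3/4$.

Suppose instead that the instance is random, and consider one run. The label $y_j$ is first revealed after $v_j$ is determined. It is independent of $v_j$ and of all earlier labels and lanes. The products $y_jv_j$ are therefore independent fair signs. Hoeffding's inequality and a union bound over runs show that the acceptance probability is at most

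$$\lceil4/\delta\rceil\,e^{-M\delta^2/8}.$$

This is at most $1/4$ once $M$ exceeds a constant depending on $k$ and $\gamma$. ∎

*Proof of Corollary 4.2.* For the upper bound, take

$$m=\left\lceil\frac{h+\tau\ln(4/\epsilon)}2\right\rceil\le\frac\tau2(L+3)+2,\qquad b=\lceil2S^\beta\rceil.$$

The learner of Theorem 4.1(ii) is then $\beta$-efficient. The first term of (4.2) is at most $\epsilon T/2$. The second is

$$O\Big(\sqrt{S^{\beta+(1-\beta)m}\ln S\cdot T}\Big),$$

with a constant independent of $S$ and $T$. For any $c>\beta+(1-\beta)m$, this is at most $\epsilon T/2$ for all large $S$ and all $T\ge S^c$.

For the lower bound, take $k=\lfloor\tau(L-\ln(16L+32))\rfloor$, which is at least three for small $\epsilon$. Then $\gamma^k\ge16(L+2)\epsilon$ and $k/\tau\le L$, so (4.3) holds.

Suppose a $\beta$-efficient learner meets Definition 3.2 with some $c<\beta+(1-\beta)k/2$. Choose $c'$ strictly between these two numbers, and let $M=\lceil n^{c'}\rceil$. For large $n$, we have $T\ge M\ge(2n)^c$. Theorem 4.1(iii) then gives a refuter with running time $\exp(O(n^\beta\ln n))$, contradicting X($\beta$). Hence $\kappa_\beta(\epsilon)\ge\beta+(1-\beta)k/2$, which implies the stated bound. ∎

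*Proof of Corollary 4.3.* Put

$$\epsilon=T^{-2/(4+\tau\ln(SA))},\qquad m=\left\lfloor\frac\tau2\ln\frac1\epsilon\right\rfloor.$$

Direct substitution and $h\le\tau+2$ give

$$(SA)^m\le\epsilon^2T,\qquad\gamma^{2m-h}\le e^{1+4/\tau}\epsilon.$$

If $2m<h$, the second inequality shows that the claimed regret bound exceeds $T$, so any learner satisfies it. Otherwise, (4.1) gives the claim. The running time is polynomial because $(SA)^m\le T$.

Now fix $A=2$. For $T\ge S^c$, the first excluded guarantee bounds the average regret by a quantity tending to $Ce^{-(2+\alpha)c/\tau}$ as $S\to\infty$. It would imply, for all small $\epsilon$,

$$\kappa_0(\epsilon)\le\frac{\tau}{2+\alpha}\ln\frac C\epsilon.$$

The second excluded guarantee would imply $\kappa_0(\epsilon)\le C/\alpha$ for every $\epsilon$. Each contradicts Corollary 4.2 as $\epsilon\to0$. ∎

## C Hardness for slowly changing policies

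*Proof of Proposition 6.1.* By Håstad (2001), it is NP-hard to distinguish $3$-XOR instances of bias at least $3/4$ from those of bias at most $1/4$.

Given such an instance on $n$ variables, sample $M=\lceil(2n)^c\rceil$ of its constraints independently and uniformly. Apply the construction of Section 2 with $k=3$ and a single scoring round, so that $T=5M$ and $g=1$. In each reading and scoring round, multiply the name of the lane by an independent fair sign, and rewrite the kernels and losses accordingly. All signs are drawn in advance. Every resulting sequence is $\gamma$-mixing.

Define $Z$ using the lanes before renaming. Expectations below include the sampled constraints and signs.

If the original bias is at least $3/4$, compare the learner with an optimal assignment. That policy ignores the lane, so renaming does not affect it. Equation (2.1) gives

$$\mathbb EZ\ge\tfrac34\gamma^3-10\epsilon\ge0.65\,\gamma^3.$$

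Now suppose the bias is at most $1/4$. Consider one block, and condition on the table $\sigma$ announced in its reset round. This table is independent of the block's constraint and signs. Let $\bar x_i\in[-1,1]$ be the mean action of $\sigma$ at index $i$, averaged over the two lane names.

Imagine using $\sigma$ throughout the block. Each observed lane name is a fresh fair sign, even conditionally on the constraint, the transition noise, and the earlier actions. The expected product of the label and the scored lane would therefore be

$$\gamma^3\,\mathbb E\big[y\,\bar x_{i_1}\bar x_{i_2}\bar x_{i_3}\big]\le\gamma^3/4.$$

The inequality holds because a multilinear function on $[-1,1]^n$ attains its maximum at a vertex.

Couple the actual run with this frozen run, using the same noise and maximally coupling their actions until they first disagree. There are three reading rounds. The disagreement probability is thus at most three times the expected movement within the block. A disagreement changes the product of label and lane by at most two. Summing over blocks,

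$$\mathbb EZ\le\tfrac14\gamma^3+\frac{6\epsilon T}M\le0.55\,\gamma^3.$$

The two cases differ by a constant. Averaging $Z$ over a constant number of independent simulations distinguishes them with bounded error in polynomial time. ∎
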